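# Spectral Method for Oversampled Coded Diffraction: the Exact Photon Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase retrieval from a fixed number $L\ge2$ of coded diffraction patterns with independent uniform phase masks. The detector oversamples by a factor $r\ge1$ along each axis and records Poisson counts, on average $\lambda$ photons per signal pixel per pattern. The signal is deterministic, with bounded entries and asymptotically uniform energy. For $r>1$ neighboring measurements are strongly correlated, and the theory for Haar matrices does not apply. As the signal size tends to infinity, we prove the following.

- There is an exact threshold $\lambda_{\rm weak}$, given by a variational formula that involves a single unmasked pattern. Above it, an isolated eigenvector of a Hermitian data matrix has positive limiting cosine similarity with the signal, and we compute the limit. Below it, no Hermitian matrix that is a fixed polynomial in locally processed patterns has an informative outlier.
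- Without oversampling, $\lambda_{\rm weak}=1/(L-2)$, which is infinite for two masks. With any oversampling it is finite for two masks. For two-dimensional images and $r\ge2$, it is at most $1.7$.

## I. Introduction

Coded diffraction imaging records the Fourier intensities of an array after multiplication by each of $L$ known masks. Let $x\in\mathbb C^n$ be indexed by the pixels $j\in\{0,\dots,N-1\}^d$, so that $n=N^d$. Write $e(t)=e^{2\pi{\rm i}t}$. The field and the photon count at frequency $a\in\mathbb Z_{rN}^d$ of pattern $l$ are

$$\zeta_{l,a}=\frac1{\sqrt n}\sum_j\xi_{l,j}x_j\,e\Big(-\frac{a\cdot j}{rN}\Big),\qquad y_{l,a}\sim{\rm Poisson}\big(\lambda r^{-d}|\zeta_{l,a}|^2\big),\tag{1}$$

where $\xi_{l,j}=e^{{\rm i}\theta_{l,j}}$ are the mask entries.

A spectral method estimates $x$ by an eigenvector of a matrix built from the data. For Gaussian sensing matrices, its phase transition and optimal design were found in [3]–[5]. Ma, Dudeja, Xu, Maleki and Wang [1] used expectation propagation (EP) to predict the answer for Haar matrices, as a model of coded diffraction. Their prediction was proved in [2], and rotationally invariant matrices are treated in [6], [7]. The Haar threshold is two measurements per unknown, which makes two masks exactly critical even without noise.

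These models leave out a basic feature of diffraction experiments, namely that the detector oversamples. Two oversampled patterns determine an image under mild conditions [12], and a spectral initialization works well on them numerically [13]. However, the rows of an oversampled Fourier matrix have inner products of order one, so there is no reason to expect a Haar formula.

The universality results [8], [9] concern a bounded number of iterations with delocalized matrices, and do not locate eigenvectors. The recovery guarantees [10], [11] let the number of masks grow with $n$. To our knowledge, no sharp spectral threshold has been obtained for model (1) with $r>1$.

This paper determines that threshold.

- We give the limiting cosine similarity for a class of spectral methods whose weights may depend on several neighboring counts (Theorem 1). For $r=1$, the formula reduces to the one predicted in [1].
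- We show that the transition occurs at $(L-1)\kappa=1$, where $\kappa$ is the norm of a kernel attached to one unmasked pattern (Theorem 2). We also give explicit bounds on $\kappa$ (Proposition 1).

The negative half of Theorem 2 concerns spectral methods. It is not an information-theoretic lower bound.

*Notations:* $\Omega=[0,1]^d$ and $m=r^dn$. $F$ is the $m\times n$ isometry with entries $m^{-1/2}e(-a\cdot j/rN)$, and $P_l={\rm diag}(\xi_{l,j})$. A function $f$ on $\Omega$ also denotes the matrix ${\rm diag}(f(j/N))$. A kernel on $\Omega^2$ also denotes its integral operator. $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $O_*(\epsilon)$ is a random variable whose $L^p$ norm is at most $C_p\epsilon$ for every $p<\infty$. Finally,
$$P^2(\hat x,x)=\frac{|x^{\sf H}\hat x|^2}{\|x\|^2\|\hat x\|^2}.$$

## II. Asymptotic Analysis of the Spectral Method

### A. Assumptions

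**Assumption 1.** The integers $d\ge1$ and $L\ge2$, the rational $r\ge1$ and the dose $\lambda>0$ are fixed, and $N\to\infty$ with $rN$ an integer. The phases $\theta_{l,j}$ are independent and uniform. Given the masks, the counts in (1) are independent.

**Assumption 2.** The signal is deterministic, $\max_j|x_j|=O(1)$, and $n^{-1}\sum_j|x_j|^2f(j/N)\to\int_\Omega f$ for every continuous $f$.

A *feature* $h$ is a bounded complex function of finitely many coordinates $(y_b)_{b\in\mathbb Z^d}$ of one pattern. Let $h_a$ be its value on $(y_{a+b})_b$, with indices taken modulo $rN$, and put

$$M_l(h)=P_l^{\sf H}F^{\sf H}\,{\rm diag}\big(h_a(y_l)\big)\,FP_l .$$

The classical spectral matrix is $\sum_lM_l(h)$, with $h$ a function of $y_0$ alone.

A *window* is a function on $\mathbb R^d/r\mathbb Z^d$ that vanishes outside $\Omega$ and has an absolutely convergent Fourier series. For $r=1$, the constant $1$ is a window.

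By the central limit theorem, the finite-dimensional marginals of $(\zeta_{l,a})_a$ converge, with all moments, to those of a circular Gaussian field $(Z_a)_{a\in\mathbb Z^d}$. Its covariance is
$$\mathbb EZ_{a+b}\bar Z_b=\gamma_a:=\int_\Omega e(-a\cdot u/r)\,du .$$
In this *limit model* the counts are $Y_a\sim{\rm Poisson}(\lambda r^{-d}|Z_a|^2)$. A feature is *centered* if its mean in the limit model is zero.

With $H(Z)=\mathbb E[h\mid Z]$ and Wirtinger derivatives $\partial_b,\bar\partial_b$ in $Z_b$, define

$$A_h(u,v)=\sum_{b,c}\mathbb E[\partial_b\bar\partial_cH]\,e\Big(\frac{c\cdot v-b\cdot u}{r}\Big),\qquad S_{h,h'}(v)=r^{-d}\sum_a{\rm Cov}(h_a,h'_0)\,e\Big(\frac{a\cdot v}r\Big).\tag{2}$$

The covariance is conjugate-linear in its second argument, and we write $S_h=S_{h,h}\ge0$. The first sum is finite, and the second converges absolutely (Appendix D). They describe the signal and the noise in the entries of $M_l(h)$.

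### B. Asymptotic analysis

A *design* consists of finitely many real windows $f_\alpha$ and centered features $h_{\alpha\alpha'}=\overline{h_{\alpha'\alpha}}$, none depending on $N$. It defines the Hermitian matrices

$$R_l=\sum_{\alpha,\alpha'}f_\alpha M_l(h_{\alpha\alpha'})f_{\alpha'},\qquad B={\rm diag}(R_1,\dots,R_L),\qquad W=(\mathbf 1\mathbf 1^{\sf T}-I_L)\otimes I_n .$$

Our data matrix is

$$D=W^{-1}-B .\tag{3}$$

Let $(z_1,\dots,z_L)$ be an eigenvector of $D$ whose eigenvalue is closest to zero. The estimator is $\hat x=\sum_lz_l$.

Put $h^{uv}=\sum f_\alpha(u)f_{\alpha'}(v)h_{\alpha\alpha'}$. The signal kernel and the noise kernel of the design are

$$\mathsf A(u,v)=A_{h^{uv}}(u,v),\qquad\mathsf S(u,v)=S_{h^{uv}}(u-v).$$

The kernel $\mathsf A$ is Hermitian of finite rank. The kernel $\mathsf S$ is continuous, symmetric and nonnegative.

**Assumption 3.** The number $1/(L-1)$ is a simple eigenvalue of $\mathsf A$, the number $-1$ is not an eigenvalue of $\mathsf A$, and $(L-1)\|\mathsf S\|<1$.

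Let $\varphi$ be a unit eigenfunction for the eigenvalue $1/(L-1)$, and let $\psi=(I-(L-1)\mathsf S)^{-1}1\ge1$. Both $\varphi$ and $\psi-1$ are windows.

**Theorem 1 (Cosine similarity).** *Under Assumptions 1–3 there is $c>0$ such that, with probability tending to one, $D$ has exactly one eigenvalue in $[-c,c]$. This eigenvalue tends to zero in probability, and*

$$P^2(\hat x,x)\ \xrightarrow{\rm P}\ \frac{\big|\int_\Omega\varphi\big|^2}{1+\frac{L-1}L\sigma^2},\qquad \sigma^2=(L-1)\lim_{n\to\infty}\frac1n\Big\|\psi^{1/2}\Big(R_1-\frac{I}{L-1}\Big)\varphi x\Big\|^2 .\tag{4}$$

*The limit defining $\sigma^2$ exists in probability and does not depend on $x$.*

### C. Discussions

Take $r=1$, the single window $1$, and $h=G/\mathbb EG-1$ for a bounded positive function $G$ of one count. In the notation of [1], $\mathsf A=\psi_1-1$ and $\mathsf S=\psi_2-1$. Assumption 3 becomes $\psi_2<\psi_1=L/(L-1)$, and (4) becomes the formula in Claim 1 of [1].

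There is also a link to the optimal function $\mathcal T_\star$ of [1], [5]. Suppose that $Dz=0$ and that the matrices $I+R_l$ are invertible. Then
$$\sum_l\big[I-(I+R_l)^{-1}\big]\hat x=\hat x .$$
Thus $I+R_l$ takes the place of the intensity in $\mathcal T_\star$. Turning linearized message passing into a Hermitian eigenproblem follows [1], [6], [14]. The form (3) avoids inverting any data matrix.

Multiplication by $D$ costs $O(n\log n)$ operations. Since $\|D\|=O(1)$ and the gap is constant, power iteration on a shift of $-D^2$ approximates $\hat x$ in $O(n\log^2n)$ operations.

## III. Optimal Design and the Weak Threshold

We now answer two questions.

- (Q.1) At which doses does some design give an informative eigenvector?
- (Q.2) Can a more elaborate spectral matrix work at a lower dose?

Define

$$K(u,v)=\sup_h\big\{2\,{\rm Re}\,A_h(u,v)-S_h(u-v)\big\}=\sup_h\frac{|A_h(u,v)|^2}{S_h(u-v)},\tag{5}$$

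where $h$ ranges over all features and $0/0=0$. This kernel is symmetric, lower semicontinuous and $[0,\infty]$-valued. It measures how much local statistics of one unmasked pattern reveal about the product of two pixels. Let $\kappa(\lambda)\in[0,\infty]$ be its operator norm on $L^2(\Omega)$, and put

$$\lambda_{\rm weak}=\inf\{\lambda:(L-1)\kappa(\lambda)>1\}.$$

A *local spectral matrix* is a Hermitian matrix with $q\times q$ blocks, each block being a polynomial in matrices $M_l(h)$ and continuous functions on $\Omega$. The number $q$, the polynomials, the features and the functions do not depend on $N$. This class contains (3) and all classical spectral matrices with bounded weights.

**Theorem 2 (Weak threshold).** *Let Assumptions 1 and 2 hold.*

*(i) If $\lambda>\lambda_{\rm weak}$, there is a design, depending only on $(d,r,L,\lambda)$, that satisfies Assumption 3 and makes the limit in (4) positive.*

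*(ii) If $\lambda<\lambda_{\rm weak}$, the empirical spectral distribution of every local spectral matrix converges in probability to a deterministic law $\mu$. Let $\Pi_I$ be its spectral projection for a closed set $I\subset\mathbb R$, and let $\mathbf c\in\mathbb C^q$ be a unit vector. Then*

$$\frac1n\|\Pi_I(\mathbf c\otimes x)\|^2\le\Big(\frac{q(1+\kappa)\,\mu(I)}{1-(L-1)\kappa}\Big)^{1/2}+o_{\rm P}(1).\tag{6}$$

In case (ii), eigenvectors whose eigenvalues stay away from the support of $\mu$ are asymptotically orthogonal to the signal. The same holds for the leading eigenvector, unless $\mu$ has an atom at its right endpoint.

**Proposition 1.** *Let $t_r(v)=\prod_{i=1}^d\max(1-|v_i|,\,2-r)$.*

*(i) $K(u,v)\ge\lambda/(1+\lambda\,t_r(u-v))$.*

*(ii) If $(r^d-1)\lambda<1$, then*
$$1+\kappa(\lambda)\le\frac{1+2\lambda}{(1+\lambda)(1-(r^d-1)\lambda)}.$$

*(iii) If $\lambda'<\lambda$, then*
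$$\kappa(\lambda')\le\Big(1-\frac{1-\lambda'/\lambda}{1+2\lambda'}\Big)\kappa(\lambda).$$

Part (ii) gives $\lambda_{\rm weak}>0$. Part (iii) gives $(L-1)\kappa<1$ below $\lambda_{\rm weak}$ and $(L-1)\kappa>1$ above it.

For $r=1$, the bounds (i) and (ii) coincide. Hence $\kappa=\lambda/(1+\lambda)$ and $\lambda_{\rm weak}=1/(L-2)$.

For $r>1$ we have $t_r<1$ almost everywhere. Therefore $\lambda_{\rm weak}<1/(L-2)$, and in particular the threshold is finite for $L=2$. For $r\ge2$, testing (i) on the constant function gives
$$\kappa\ge2^d\big(1+{\rm Li}_d(-\lambda)/\lambda\big),$$
where ${\rm Li}_d$ is the polylogarithm. This yields the following bounds for two masks.

| $d$ | 1 | 2 | 3 |
|---|---|---|---|
| Upper bound on $\lambda_{\rm weak}$ | 2.52 | 1.7 | 1.4 |

Theorem 2 is proved in Appendix C and Proposition 1 in Appendix D.

## IV. An EP-based Analysis of the Spectral Method

### A. Reduced words

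Let $\mathfrak A$ consist of the polynomials in $I$, windows, and the *elementary* matrices $fM_l(h)f'$ with $f,f'$ windows. We include in $\mathfrak A$ their limits in operator norm, uniform in $N$ and in the data.

Write a window as $g=\sum_b\hat g_be_b$, where $e_b(u)=e(b\cdot u/r)$. Multiplication by $e_b$ shifts the frequency by $b$. Since $g$ vanishes outside $\Omega$, it follows that

$$fM_l(h)\,g\,M_l(h')f'=\sum_b\hat g_b\,(fe_b)\,M_l(h_bh')\,f'.\tag{7}$$

Each feature on the right is the sum of its mean and a centered feature, and $M_l(1)=I$. If $h$ and $h'$ are centered, the means add up to the window

$$u\mapsto f(u)f'(u)\int S_{h,\bar h'}(u-v)\,g(v)\,dv.\tag{8}$$

Repeating this step approximates every element of $\mathfrak A$ by linear combinations of *reduced words*

$$V=f_0M_{l_1}(h^1)f_1\cdots M_{l_k}(h^k)f_k,\qquad l_t\ne l_{t+1}.$$

Here the $h^t$ are centered and the $f_t$ are windows. For $k=0$ we also allow constants.

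**Lemma 1.** *For $X\in\mathfrak A$, the limits $\mathsf s(X)=\lim n^{-1}x^{\sf H}Xx$ and $\mathsf t(X)=\lim n^{-1}{\rm Tr}X$ exist in probability. For a reduced word,*

$$\mathsf s(V)=\int_{\Omega^{k+1}}\prod_{t=0}^kf_t(u_t)\prod_{t=1}^kA_{h^t}(u_{t-1},u_t)\,du,\tag{9}$$

*and $\mathsf t(V)=0$ if $k\ge1$.*

The proof is in Appendix A. The statement about $\mathsf t$ is a form of freeness over the diagonal [15], [16], and (9) is a form of conditional freeness [17]. In our setting the matrices being conjugated depend on the conjugating masks.

### B. State evolution analysis

The analogue of the PCA-EP algorithm of [1] is

$$z^{t+1}=WBz^t,\qquad z^0_l=\varphi x.$$

It serves only as a tool for the proof. Put $\iota_l=(R_l-\frac I{L-1})\varphi x$, and let $\nu(f)=\lim n^{-1}\iota_1^{\sf H}f\iota_1$ for $f$ a window or a constant. This limit exists by Lemma 1, and $\sigma^2=(L-1)\nu(\psi)$.

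**Lemma 2.** *As $n\to\infty$ and then $t\to\infty$, in probability,*

$$\frac{\|Dz^t\|^2}n\to0,\qquad\frac1nx^{\sf H}\sum_lz_l^t\to L\int\varphi,\qquad\frac1n\Big\|\sum_lz^t_l\Big\|^2\to L^2+L(L-1)\sigma^2 .$$

*Proof.* For a sequence $\mathbf l=(l_k,\dots,l_1)$ with distinct neighbors, put $v_{\mathbf l}=R_{l_k}\cdots R_{l_2}\iota_{l_1}$. By induction,

$$z_l^t=\varphi x+\sum_{k=1}^t\ \sum_{\mathbf l:\ l_k\ne l}v_{\mathbf l}.\tag{10}$$

Let $V$ be a reduced word that has length zero or whose last pattern index differs from $l_k$. Then (9) and $(L-1)\mathsf A\varphi=\varphi$ give

$$n^{-1}x^{\sf H}Vv_{\mathbf l}\to0.\tag{11}$$

We claim that
$$n^{-1}v_{\mathbf l}^{\sf H}fv_{\mathbf l'}\to\mathbb I(\mathbf l=\mathbf l')\,\nu(\mathsf S^{k-1}f).$$
Let the two lengths be $k\le k'$. If the leading indices differ, the claim follows from (11). If they agree and $k'=1$, it is the definition of $\nu$.

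In the remaining case, use (7) and (8) to write $R_lfR_l$ as $\mathsf Sf$ plus centered elementary terms. The centered terms contribute nothing, by (11). What remains tends to zero if $k=1$, again by (11). If $k\ge2$, it is the same inner product with both sequences shortened and $f$ replaced by $\mathsf Sf$. This proves the claim.

Now $Dz^t=W^{-1}(z^t-z^{t+1})$, and
$$n^{-1}\|z^{t+1}-z^t\|^2\to L(L-1)^{t+1}\nu(\mathsf S^t1),$$
which decays geometrically in $t$. In $\sum_lz_l^t$, each $v_{\mathbf l}$ occurs $L-1$ times, and there are $L(L-1)^{k-1}$ sequences of length $k$. The other two limits follow from (10), (11) and the claim. ∎

### C. Connection with the eigenvector problem

Lemma 2 produces an approximate null vector of $D$. As in [1], the difficulty is to show that this vector is the one the spectral method returns.

**Lemma 3.** *There is $c>0$ such that, with probability tending to one, $D$ has at most one eigenvalue in $[-c,c]$, counted with multiplicity.*

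*Proof of Theorem 1.* Lemma 2 shows that $D$ has an eigenvalue tending to zero. By Lemma 3, the component of $z^t$ orthogonal to its eigenvector has norm at most $\|Dz^t\|/c$. The limits in Lemma 2 then give (4). ∎

Lemma 3 is proved in Appendix B. Its change of variables is the coherent potential approximation [18]. Locating outliers through the bounded correction to an expected trace goes back to [19], [20]. Our use of a characteristic polynomial is related to [21]. The main additional ingredient is Lemma 5, which handles the dependence between masks and data while allowing order-one interactions between frequencies.

## V. Conclusions

We found the exact dose threshold of local spectral methods for a fixed number of coded diffraction patterns, with or without oversampling. It is determined by the response of one unmasked pattern, and oversampling makes it finite for two masks. For $r>1$ we have a variational formula and bounds for $\kappa$, but no closed form. It remains open whether an estimator outside this class can succeed below $\lambda_{\rm weak}$.

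## Appendix A: Moments and Proof of Lemma 1

Write $h^\circ=h-\mathbb Eh$, with the expectation taken at finite $N$. Let $|h|$ be the number of coordinates of $h$, taken to be at least one. For features bounded by one, all constants in the $O(\cdot)$ and $O_*(\cdot)$ bounds below grow at most polynomially in the numbers $|h|$.

### A. Local sums

Fix one pattern. Let $g$ be a feature, or a smooth function of finitely many $\zeta_b$ with polynomially bounded derivatives. Put

$$\hat g(\ell)=m^{-1}\sum_ag_a\,e(a\cdot\ell/rN),\qquad\text{so that}\qquad M(h)_{jj'}=\bar\xi_j\,\hat h(j-j')\,\xi_{j'}.$$

We call $\ell\in\mathbb Z_{rN}^d$ the *lag*. A smooth $g$ has *charge* $c$ if $g(e^{{\rm i}\alpha}\zeta)=e^{{\rm i}c\alpha}g(\zeta)$.

The law of the mask is invariant under modulation and under a global phase. Hence the pattern is stationary, and $\mathbb E\hat g(\ell)=0$ unless both the lag and the charge vanish.

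For smooth $g$, Parseval's identity shows that the gradient of $\hat g(\ell)$ in $\theta$ has norm $O_*(n^{-1/2})$. Each $\theta_j$ is a function of a standard Gaussian variable with bounded first and second derivatives. The Gaussian $L^p$ Poincaré inequality therefore gives

$$\hat g(\ell)=\mathbb E\hat g(\ell)+O_*(n^{-1/2}).\tag{12}$$

Direct differentiation gives

$$-{\rm i}\,\partial_{\theta_j}\hat g(\ell)=n^{-1/2}\big[\xi_jx_j\,\widehat{g^{+}}(\ell-j)-\overline{\xi_jx_j}\,\widehat{g^{-}}(\ell+j)\big],\tag{13}$$

where $g^+=\sum_be(-b\cdot j/rN)\,\partial_bg$ and $g^-=\sum_be(b\cdot j/rN)\,\bar\partial_bg$. Each of these changes the charge by one.

To average out the photon noise, expand $\mathbb E[\prod_t\hat h^{t\circ}(\ell_t)\mid\theta]$ in conditional cumulants. A block of size one gives $\hat H(\ell_t)$, where $H=\mathbb E[h^{t\circ}\mid\zeta]$ has mean zero and charge zero.

The counts are conditionally independent, so only boundedly many relative positions contribute to a larger block. A block of size $p\ge2$ thus gives

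$$m^{1-p}\,\hat g\big(\textstyle\sum_t\ell_t\big)\tag{14}$$

for a smooth local $g$, with bounds uniform in the lags. Note that $m^{1-p}\le n^{-p/2}$.

### B. Counting

Consider a disjoint union of directed paths and cycles with $k$ edges in total. Each edge carries a matrix $M_l(h^\circ)$, and adjacent edges have different pattern indices.

Assign pixels to the vertices. Take the expected product of the corresponding matrix entries, of bounded vertex weights, and of a factor $n^{-1/2}$ for each path endpoint. We estimate the sum of this quantity over all assignments.

Fix which vertices share a pixel, and call a vertex *lone* if it shares its pixel with no other. Let $q$ be the total degree of the lone vertices. Each incidence of an edge with a lone vertex carries a mask variable that occurs nowhere else among the explicit phase factors. After the cumulant expansion, integrate by parts once in each of these $q$ phases, using (13). This gains $n^{-q/2}$.

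Call a block of size one *resonant* if it has been differentiated and now has zero charge and zero lag. By (12), every other block of size one is $O_*(n^{-1/2})$. A resonant block uses at least two derivatives, so their number $\rho$ is at most $q/2$. By (14) and Hölder's inequality, each term is

$$O\big(n^{-q/2-(k-\rho)/2}\big)=O\big(n^{-q/2-(2k-q)/4}\,n^{-(q/2-\rho)/2}\big).$$

Distribute the first power of $n$ on the right, together with the endpoint factors, over the vertices.

- A lone vertex receives $n^{-1}$.
- Any other vertex of degree two receives $n^{-1/2}$.
- Any other path endpoint receives $n^{-3/4}$.

Each distinct pixel has $n$ choices, so **the whole sum is $O(1)$**.

A term can survive in the limit only if three conditions hold. Every shared pixel carries exactly two vertices, both of degree two. We have $\rho=q/2$. Finally, every resonant lag vanishes identically in the pixel variables, since a nontrivial linear constraint costs a factor $n^{-1}$.

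In such a term, each resonant edge receives exactly two derivatives, and they are those of its own endpoints. Every neighbor of a lone vertex is therefore lone. So every path consists entirely of lone vertices, and every cycle consists entirely of lone vertices or entirely of paired ones.

By (12), (13) and the central limit theorem, a resonant edge from $j$ to $j'$ contributes

$$n^{-1}x_j\bar x_{j'}\big(A_h(j/N,j'/N)+o(1)\big),\tag{15}$$

with an error that is uniformly small in every $L^p$.

*Proof of Lemma 1.* Replacing a centered $h$ by $h^\circ$ changes $M_l(h)$ by $o(1)$ in norm. Apply the count to one path and to two paths. With (15) and Assumption 2, this gives the first two moments of $n^{-1}x^{\sf H}Vx$ and proves (9).

If $l_1\ne l_k$, the count for two cycles gives $\mathbb E|{\rm Tr}V|^2=O(1)$ after the replacement. If $k=1$, then $\hat h(0)\to0$ by (12) and (14). Otherwise, merge the first and last factors by cyclicity and (7), and use induction on $k$. Uniform approximation extends both limits to $\mathfrak A$. ∎

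### C. The unnormalized trace

**Lemma 4.** *Let $k\ge2$, and let $l_1,\dots,l_k$ have cyclically distinct neighbors. Let the diagonal weights $f_t$ converge uniformly to continuous functions, denoted by the same letters. Then*

$$\mathbb E\,{\rm Tr}\prod_{t=1}^kf_tM_{l_t}(h^{t\circ})={\rm Tr}\prod_{t=1}^kf_tA_{h^t}+\mathcal F+o(1).\tag{16}$$

*All terms are bounded by $C\prod_t\|f_t\|_\infty\|h^t\|_\infty|h^t|^C$, with $C$ depending on $k$.*

*For odd $k$, $\mathcal F=0$. For even $k$, $\mathcal F$ is a sum over the $k/2$ reflections of the cycle that fix no vertex, and over the pixel assignments invariant under the reflection. Its summand is the product of the vertex weights and of $\mathbb E[\hat h^{t\circ}(\ell_t)\hat h^{t'\circ}(\ell_{t'})]$ over pairs of mirror edges. The two fixed edges count as one pair.*

*Proof.* By (15), the lone assignments give the first term. It remains to treat assignments in which every pixel occurs twice. If the explicit mask phases do not cancel, one integration by parts gains $n^{-1/2}$ and creates no resonance. We may therefore assume that they cancel.

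We next show that the variables $\sqrt n\,\hat h^\circ(\ell)$ obey Wick's formula up to $o(1)$, uniformly in the lags. By (12) and (14), it suffices to treat the variables $\sqrt n\,\hat H(\ell)$.

We use Theorem 2.2 of [22]. Let $G$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $v>0$. Then its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,v^{-1}\big(\mathbb E|\nabla G|^4\;\mathbb E\|\nabla^2G\|^4\big)^{1/4}.$$

Take for $G$ a real linear combination of the real and imaginary parts of our variables. Its gradient has norm $O_*(1)$. Its Hessian is the sum of two matrices.

- The first comes from second derivatives in $\zeta$. It has norm at most $Cn^{-1/2}\max_a(1+|\zeta_a|)^C$.
- The second is diagonal. Its entries are bounded by local sums of nonzero charge, so they are $O_*(n^{-1/2})$.

Hence $\|\nabla^2G\|=O_*(n^{-1/4})$. Every subsequential limit is therefore jointly Gaussian, and all moments converge by (12). This proves the asymptotic Wick formula.

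A pair of edges contributes only if they lie in the same pattern and have opposite lags. Up to a negligible fraction of assignments, either both edges are loops or one is the reverse of the other.

Let $\pi$ exchange the two vertices at each pixel. Adjacent edges lie in different patterns, so they cannot be paired. In both cases it follows that $\pi(t+1)=\pi(t)-1$. Thus $\pi$ is a reflection without fixed vertices, and its two fixed edges are the only loops. These terms give $\mathcal F$. ∎

## Appendix B: Proof of Lemma 3

### A. A change of variables

Let $s$ range over a small complex disc $|s|<s_0$, and put

$$g=s\psi,\qquad B_s=B(I-gB)^{-1},\qquad\beta_j=\mathbb E(B_s)_{(l,j),(l,j)},\qquad E=B_s-\beta .$$

By (7), the $l$th diagonal block of $E$ is a series

$$\sum_is^{q_i}f_iM_l(h^{i\circ})f_i'.\tag{17}$$

The terms with $q_i=q$ satisfy $|h^i|\le C(q+1)$ and $\sum\|f_i\|_\infty\|h^i\|_\infty\|f_i'\|_\infty\le C^{q+1}$. For small $s_0$, Appendix A therefore gives

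$$E_{jj'}(s)=O_*(n^{-1/2}),\qquad E_{jj'}(s)-E_{jj'}(0)=O_*(|s|n^{-1/2}).\tag{18}$$

Moreover, $\beta$ converges uniformly to a function that is continuous on $\Omega$ and holomorphic in $s$. By (8), this limit is $s\,\mathsf S\psi+O(s^2)$. Let
$$\mathsf E(s)=\sum_is^{q_i}f_iA_{h^i}f_i'.$$
This is a holomorphic family of trace class operators, and $\mathsf E(0)=\mathsf A$.

At each pixel, $W$ has the eigenvalue $\varkappa=L-1$ once and the eigenvalue $\varkappa=-1$ with multiplicity $L-1$. For a small scalar $\Lambda$, define the $L\times L$ matrices $\Gamma$ and $\tau$ by

$$\Gamma=(W^{-1}-\Lambda)^{-1},\qquad\tau^{-1}=(\Gamma-g)^{-1}-\beta.$$

To first order in $(\Lambda,g,\beta)$, the eigenvalues of $\tau$ are $\varkappa+\varkappa^2(\Lambda+\beta)-g$. By the implicit function theorem, there is an analytic function $\Lambda(g,\beta)$, real for real arguments, that makes $\tau$ traceless. With this choice, $\tau=wW$ for a scalar $w$. Uniformly over the pixels,

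$$\Lambda=\frac s{L-1}+O(s^2)+o(1),\qquad w=1+\frac{L-2}{L-1}\,s\psi+O(s^2)+o(1).\tag{19}$$

For $0\le t\le1$, put $\Gamma_t=g+t\tau(I+t\beta\tau)^{-1}$. Then $\Gamma_1=\Gamma$, and

$$I-\Gamma_tB=(I+t\beta\tau)^{-1}(I-t\tau E)(I-gB).\tag{20}$$

In particular, $\det(D-\Lambda(s))$ and $\det(I-\tau E)$ have the same zeros in the disc.

The matrix $\Gamma_t$ is normal. Its eigenvalues are bounded holomorphic functions of $s$ that are real on the real axis. As $N\to\infty$, their derivatives at $s=0$ tend uniformly to

$$(1-t)\psi+t\varkappa^2\Big(\frac\psi{L-1}-t\,\mathsf S\psi\Big)\ge\frac1{L-1}.$$

For small $s_0$ and large $N$, their imaginary parts therefore have the sign of ${\rm Im}\,s$ and modulus at least $c\eta$, where $\eta=|{\rm Im}\,s|$. Since $B$ is Hermitian, both $\Gamma_t^{-1}$ and $(\Gamma_t^{-1}-B)^{-1}$ have norm at most $C/\eta$. By (20),

$$\|(I-t\tau E)^{-1}\|\le C\eta^{-2}\tag{21}$$

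for all masks and all counts. A Neumann series extends (21) to the complex neighborhood $\mathcal U$ of $[0,1]$ of radius $c\eta^2$.

### B. An interpolation bound

**Lemma 5.** *For nonreal $s$, for $t\in\mathcal U$ and for large $N$,*

$$\big|\mathbb E\,{\rm Tr}\,\tau E(I-t\tau E)^{-1}\big|\le\exp(C\eta^{-C}).$$

*Proof.* In this proof, $\lesssim$ hides a factor $C\eta^{-C}$.

*Step 1: one resolvent for pixels and frequencies.* Conjugate all matrices by ${\rm diag}(P_l)$. The block of $\tau$ at pixel $j$ then has zero diagonal and off-diagonal entries $w_j\xi_{l,j}\bar\xi_{l',j}$.

Also, $B$ becomes $\mathcal A^{\sf H}T\mathcal A$. Here $\mathcal A$ stacks the matrices $Ff_\alpha$ for each pattern, and $T$ is block diagonal over frequencies, with the feature values as entries. Define

$$J=\begin{pmatrix}-\beta&\mathcal A^{\sf H}\\\mathcal A&\mathcal Ag\mathcal A^{\sf H}\end{pmatrix},\qquad X=\big(I-J\,{\rm diag}(t\tau,T)\big)^{-1}J.$$

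Block elimination shows that the upper left block of $X$ is $E(I-t\tau E)^{-1}$. Together with (21), it also gives $\|X\|\lesssim1$. Extending $\tau$ by zero, we have $\partial_tX=X\tau X$.

Let $I_j$ be the set of the $L$ indices at pixel $j$. For a count $y_a$ in any pattern, let $I_a$ contain the frequency indices whose block of $T$ depends on $y_a$. These sets have bounded size and bounded overlap.

Suppose that replacing $y_a$ changes $T$ by $\Delta$, and let $\nabla_a$ denote the resulting increment of any quantity. The resolvent identity gives

$$\nabla_aX=X_{\cdot I_a}\,G_a\,X_{I_a\cdot},\qquad G_a=\Delta(I-X_{I_aI_a}\Delta)^{-1}=\Delta+\Delta(X+\nabla_aX)_{I_aI_a}\Delta .\tag{22}$$

In particular, $\|G_a\|\lesssim1$.

*Step 2: integration by parts.* The Poisson law with mean $\varrho^2$ has a derivative in $\varrho$ of total mass zero and $\ell^1$ norm at most $2$. Differentiating both a function $\Phi$ of the masks and counts and the likelihood, we obtain

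$$\mathbb E[\xi_{l,j}\Phi]={\rm i}\,\mathbb E\Big[\xi_{l,j}\Big(\partial_j\Phi+\sum_ac_{aj}\nabla_a\Phi\Big)\Big].\tag{23}$$

Here $\partial_j$ is the derivative in $\theta_{l,j}$ with the counts held fixed, and $a$ runs over pattern $l$. The replacement value of $y_a$ is drawn from the normalized absolute value of the derivative of its law, and is averaged in the expectation.

The coefficient $c_{aj}$ is $\partial|\zeta_{l,a}|/\partial\theta_{l,j}$ times a bounded factor that does not depend on $j$. By (1),

$$|c_{aj}|\le Cn^{-1/2},\qquad\|(c_{aj})\|\le C.\tag{24}$$

*Step 3: a potential.* Let $\mathcal O$ be the set of index pairs that contain at least one pixel index, and let $\mathcal D=\bigcup_jI_j\times I_j$. Put

$$\Psi=\sum_{\mathcal O}|X_{pq}|^4+\sum_{\mathcal D}|X_{pq}|^2.$$

We first check that $\mathbb E\Psi=O(1)$ at $t=0$. For the pixel block, this is (18). The upper right block is $\sum_{q\ge0}(Bg)^q\mathcal A^{\sf H}$.

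Measure a vector by the $\ell^1$ norm of its zero-padded unitary Fourier transform. The columns of $\mathcal A^{\sf H}$ have bounded norm, and $Bg$ has operator norm at most $C|s|$ in this norm. So the entries of the upper right block are $O(n^{-1/2})$. The lower left block is treated in the same way.

Define

$$\Theta_{pq}=4|X_{pq}|^2\bar X_{pq}\mathbb I_{\mathcal O}+2\bar X_{pq}\mathbb I_{\mathcal D},\qquad Q_{pq}=\sum_I|X_{pI}|^2|X_{Iq}|^2,$$
$$\omega_{pq}=(|X_{pq}|^2+Q_{pq})\mathbb I_{\mathcal O}+\mathbb I_{\mathcal D},$$

where $I$ runs over all the sets $I_j$ and $I_a$.

The matrix $(|X_{pq}|^2)$ has row and column sums $\lesssim1$. The matrix $Q$ is a product of two copies of it, with a matrix of bounded norm in between. Its pixel rows and pixel columns are therefore controlled by $\Psi$:
$$\sum_{\mathcal O}Q_{pq}^2\lesssim\Psi,\qquad\sum_{\mathcal D}Q_{pq}\lesssim\Psi .$$

By (22),
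$$|\nabla_a\Theta_{pq}|\lesssim\omega_{pq}|X_{pI_a}||X_{I_aq}|,$$
and the same bound holds for $\partial_j\Theta_{pq}$ with $I_j$ in place of $I_a$. Since $\omega_{pq}\lesssim1$, we conclude that

$$\|\Theta\|_F^2+\sum_{p,q}\omega_{pq}Q_{pq}+\sum_a\|\nabla_a\Theta\|_F^2\lesssim\Psi.\tag{25}$$

Along the segment from $0$ to a point $t_1\in\mathcal U$, the derivative of $\Psi$ is ${\rm Re}\big(t_1{\rm Tr}\,\tau X\Theta^{\sf T}X\big)$. Fix $l\ne l'$, write $j'=(l,j)$ and $j''=(l',j)$, and apply (23) to $\bar\xi_{l',j}(X\Theta^{\sf T}X)_{j''j'}$. After summing over $j$, there are four kinds of terms.

1. If $\partial_j$ acts on an outer factor $X$, the sum is
$$\lesssim\sum_j\|X_{I_jI_j}\|\,\|(X\Theta^{\sf T}X)_{I_jI_j}\|\lesssim\Psi^{1/2}\|\Theta\|_F .$$

2. If $\partial_j$ acts on $\Theta$, the sum is $\lesssim\sum\omega_{pq}Q_{pq}$.

3. If $\nabla_a$ acts on $\Theta$ alone, the operator bound in (24) gives
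$$\sum_{p,q}\sum_j|X_{j''q}X_{pj'}|\,\Big|\sum_ac_{aj}\nabla_a\Theta_{pq}\Big|\lesssim\sum_{p,q}\omega_{pq}Q_{pq}.$$

4. The rest of $\nabla_a(X\Theta^{\sf T}X)$ has an outer factor $\nabla_aX$. By (22), it has bounded rank and trace norm
$$\lesssim\|(X\Theta^{\sf T})_{I_a\cdot}\|_F+\|(\Theta^{\sf T}X)_{\cdot I_a}\|_F+\|\nabla_a\Theta\|_F.$$
The trace norm bounds the sum of the absolute values of its $(j'',j')$ entries. By the entrywise bound in (24), Cauchy–Schwarz and (25), the total is $\lesssim\Psi^{1/2}$.

Thus the derivative of $\mathbb E\Psi$ is $\lesssim1+\mathbb E\Psi$. Gronwall's inequality gives $\mathbb E\Psi\le\exp(C\eta^{-C})$ on $\mathcal U$.

*Step 4: the trace.* We must bound $\mathbb E\sum_jw_j\xi_{l,j}\bar\xi_{l',j}X_{j''j'}$. Apply (23) in $\theta_{l,j}$. The terms with $\partial_j$ sum to $\lesssim\Psi$.

To the other terms, apply (23) again, now in $\theta_{l',j}$. The coefficients $c_{aj}$ and the first replacement laws do not depend on this mask. We are left with

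$$\sum_{j,a}|c_{aj}|\,|\nabla_a\partial'_jX_{j''j'}|+\sum_j\Big|\sum_{a,b}c_{aj}c'_{bj}\nabla_b\nabla_aX_{j''j'}\Big|,\tag{26}$$

where $a$ and $b$ belong to different patterns.

Put $d_{aj}=\|X_{I_jI_a}\|\|X_{I_aI_j}\|$. Then
$$|\nabla_a\partial_j'X_{j''j'}|\lesssim(\|X_{I_jI_j}\|+d_{aj})\,d_{aj},\qquad\sum_ad_{aj}\lesssim1,\qquad\sum_{a,j}d_{aj}^2\lesssim\Psi .$$
So the first sum in (26) is $\lesssim1+\Psi$.

For the second sum, apply $\nabla_b$ to (22) and use
$$\nabla_bG_a=(G_a+\nabla_bG_a)(\nabla_bX)_{I_aI_a}G_a .$$
This gives the main term
$$X_{j''I_a}G_aX_{I_aI_b}G_bX_{I_bj'},$$
the same term with $a$ and $b$ exchanged, and a remainder

$$\lesssim\|X_{I_aI_b}\|\|X_{I_bI_a}\|\,\big(|X_{j''I_a}|+|X_{j''I_b}|\big)\big(|X_{I_aj'}|+|X_{I_bj'}|\big).$$

For fixed $j$, the sum of a main term against $c_{aj}c'_{bj}$ is a bilinear form of $X$ in two vectors of norm $\lesssim n^{-1/2}$. The main terms thus total $\lesssim1$. The remainders total $\lesssim n^{-1}\|X\|_F^2\lesssim1$. Step 3 now completes the proof. ∎

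### C. The limiting determinant

Apply Lemma 4 term by term to (17). The bound in that lemma justifies summing the series. For each $k\ge1$ we obtain

$$\mathbb E\,{\rm Tr}(\tau E)^k=\big[(L-1)^k+(L-1)(-1)^k\big]{\rm Tr}(w\mathsf E)^k+\mathcal F_{n,k}(s)+o(1).\tag{27}$$

The bracket counts the cyclic sequences of patterns with distinct neighbors, and $w$ on the right denotes its limit. For $k=1$, all terms vanish.

Each $\mathcal F_{n,k}$ is holomorphic on the whole disc. To bound it, let $\mathcal N_{jj'}=|w_j|^2|\mathbb E\,E_{jj'}E_{j'j}|$. We have
$$\sum_{j'}\mathbb E|E_{jj'}(0)|^2\psi(j'/N)=(\mathsf S\psi)(j/N)+o(1),\qquad(L-1)\mathsf S\psi=\psi-1 .$$
By (18) and (19), after shrinking $s_0$, there is $\vartheta<1$ such that $(L-1)\mathcal N\psi\le\vartheta^2\psi$ for large $N$.

Each reflection has $k/2-1$ pairs of mirror edges, and one pair of loops whose expectation is $O(1/n)$. Therefore

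$$|\mathcal F_{n,k}|\le Ck(L-1)^{k/2}\,n^{-1}\mathbf 1^{\sf T}\mathcal N^{k/2-1}\mathbf 1\le Ck\vartheta^k .$$

So $\mathcal F_n(t,s)=\sum_kt^k\mathcal F_{n,k}(s)/k$ is holomorphic and uniformly bounded for $|t|<\vartheta^{-1/2}$ and $|s|<s_0$.

For nonreal $s$, let $\mathcal L_n(t,s)=\mathbb E\log\det(I-t\tau E)$, with the branch continued from $t=0$. Lemma 5 gives

$$|\mathcal L_n(t,s)|\le\exp(C\eta^{-C})\qquad(t\in\mathcal U).\tag{28}$$

By (27), the Taylor coefficients of $\mathcal L_n+\mathcal F_n$ at $t=0$ converge. Vitali's theorem carries the convergence to $t=1$. On each half-disc, $\mathcal L_n(1,s)+\mathcal F_n(1,s)$ therefore tends to a holomorphic logarithm of the Fredholm determinant

$$\mathfrak D(s)=\det\big(I-(L-1)w\mathsf E\big)\,\det(I+w\mathsf E)^{L-1}.$$

This function has a simple zero at $s=0$. Indeed, by Assumption 3 the second factor does not vanish there, and exactly one eigenvalue of $(L-1)w\mathsf E$ equals one. By (8), (9) and (11),

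$$\langle\varphi,\mathsf E'(0)\varphi\rangle=\mathsf s(\bar\varphi R_1\psi R_1\varphi)-\int|\varphi|^2\mathsf S\psi=\nu(\psi)+\int|\varphi|^2\Big(\frac{\psi}{(L-1)^2}-\mathsf S\psi\Big).$$

Combining this with (19), the derivative of that eigenvalue at $s=0$ is $1+\sigma^2>0$.

### D. Counting zeros

Choose a small $\epsilon$ such that $0$ is the only zero of $\mathfrak D$ in $|s|\le\epsilon$. Choose an integer $p$ larger than the exponent of $\eta^{-1}$ in (28), and put

$$\chi(s)=\exp\big(-(1-s^2/\epsilon^2)^{-p}\big).$$

Let $\mathcal C$ be the boundary of the rhombus with vertices $\pm\epsilon$ and $\pm{\rm i}\epsilon/(2p)$. On this rhombus, $p\,|\arg(1-s^2/\epsilon^2)|\le1$. Hence $|\chi|+|\chi'|\le C\exp(-c\eta^{-p})$ on $\mathcal C$.

By (21), all zeros $s_i$ of $\det(I-\tau E)$ in the disc are real. The residue theorem and integration by parts give

$$\mathbb E\sum_{|s_i|<\epsilon}\chi(s_i)=-\frac1{2\pi{\rm i}}\oint_{\mathcal C}\chi'(s)\,\mathcal L_n(1,s)\,ds\ \longrightarrow\ \chi(0).\tag{29}$$

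In the last step, dominated convergence applies by (28), and the holomorphic function $\mathcal F_n(1,\cdot)$ contributes nothing.

Now take $c=\epsilon/(4(L-1))$, and follow the ordered eigenvalues of $D-\Lambda(s)$ for real $s$. By (19), each eigenvalue of $D$ in $[-c,c]$ produces a zero in $[-\epsilon/2,\epsilon/2]$, counted with multiplicity.

By Lemma 2, one such zero tends to $0$ in probability, and it accounts for the whole limit in (29). A second zero would add at least $\chi(\epsilon/2)>0$. Its probability therefore tends to zero. ∎

## Appendix C: Proof of Theorem 2

### A. Proof of part (i)

The kernel $K$ is lower semicontinuous, and $K\ge\lambda/(1+\lambda)$ by Proposition 1. By monotone convergence, there is a continuous symmetric kernel $K_0$ with $0<K_0\le K$ and $(L-1)\|K_0\|>1$.

By Jentzsch's theorem, $\|K_0\|$ is a simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus.

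Fix $\epsilon>0$. At each point of $\Omega^2$, rescaling a feature in (5) gives a centered $h$ with

$$|A_h(u,v)-K_0(u,v)|<\epsilon,\qquad S_h(u-v)<K_0(u,v)+\epsilon.\tag{30}$$

These inequalities persist on a neighborhood of the point. By compactness, in every sufficiently fine partition of $\Omega$ into cubes, each pair of cubes $\alpha<\alpha'$ has a single feature $h_{\alpha\alpha'}$ that satisfies (30) on their product.

Put $h_{\alpha'\alpha}=\overline{h_{\alpha\alpha'}}$ and $h_{\alpha\alpha}=0$. Let $0\le f_\alpha\le1$ be smooth, supported inside cube $\alpha$, and close to its indicator in $L^2$. We can then arrange that

$$\|\mathsf A-K_0\|\le2\epsilon,\qquad\|\mathsf S\|\le\|K_0\|+\epsilon .$$

For small $\epsilon$, the top eigenvalue $a_*$ of $\mathsf A$ is simple and dominates the others in modulus, and its eigenfunction has nonzero integral. Divide all features by $(L-1)a_*$. The eigenvalue conditions of Assumption 3 then hold, and the new noise kernel satisfies

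$$(L-1)\|\mathsf S\|\le\frac{\|K_0\|+\epsilon}{(L-1)(\|K_0\|-2\epsilon)^2}<1 .$$

Theorem 1 now applies. ∎

### B. Proof of part (ii)

We first prove that, for $X\in\mathfrak A$,

$$|\mathsf s(X)|^2\le\frac{1+\kappa}{1-(L-1)\kappa}\ \mathsf t(XX^{\sf H}).\tag{31}$$

For two reduced words $V$ and $V'$, reduce $VV'^{\sf H}$ from the middle, using (7), (8) and Lemma 1. This shows that $\mathsf t(VV'^{\sf H})=0$ unless the words have the same pattern sequence. In that case,

$$\mathsf t(VV'^{\sf H})=\int\prod_{t=0}^k(f_t\bar f'_t)(u_t)\prod_{t=1}^kS_{h^t,h'^t}(u_{t-1}-u_t)\,du .$$

By (5), $K(u,v)$ is the squared norm of the functional $h\mapsto A_h(u,v)$ with respect to the form $S_{h,h'}(u-v)$. Such norms multiply under tensor products.

Let $X_{\mathbf l}$ be a linear combination of words with one pattern sequence $\mathbf l$ of length $k$. Then (9) and Cauchy–Schwarz give

$$|\mathsf s(X_{\mathbf l})|^2\le\langle1,K^k1\rangle\,\mathsf t(X_{\mathbf l}X_{\mathbf l}^{\sf H})\le\kappa^k\,\mathsf t(X_{\mathbf l}X_{\mathbf l}^{\sf H}).$$

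Applying Cauchy–Schwarz over $\mathbf l$ proves (31), because
$$1+\sum_{k\ge1}L(L-1)^{k-1}\kappa^k=\frac{1+\kappa}{1-(L-1)\kappa}.$$

We next remove the restriction to windows. Let $X=f_0M_{l_1}(h^1)\cdots f_k$, with each $f_t$ continuous on $\Omega$. Choose windows $f'_t$, bounded independently of $\epsilon$, and a smooth $g\ge0$ on $\mathbb R^d/r\mathbb Z^d$, such that
$$|f_t-f_t'|^2\le g\ \text{ on }\Omega,\qquad\|g\|_{L^2}\le\epsilon .$$
Let $X'$ be the word with the $f_t'$ in place of the $f_t$. Then $n^{-1}\|X-X'\|_F^2\le C\epsilon+o(1)$.

By telescoping, $\|(X-X')x\|$ is at most a constant times a sum of terms $\|g^{1/2}V_tx\|$, where $V_t=M_{l_{t+1}}(h^{t+1})f'_{t+1}\cdots f'_k$. The term with $t=k$ is controlled by Assumption 2.

For $t<k$, drop the leftmost mask and keep all $m$ rows of the leftmost circulant. This can only increase the norm. The expansion (7) then applies with this $g$. It writes the squared norm as $x^{\sf H}X''x$, with $X''\in\mathfrak A$ and $\mathsf t(X''X''^{\sf H})\le C\epsilon^2$. By (31),
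$$n^{-1}\|(X-X')x\|^2\le C\epsilon+o_{\rm P}(1).$$

Consequently $\mathsf s$ and $\mathsf t$ exist, and (31) holds, for all polynomials allowed in a local spectral matrix $\mathbf X$. Since $\|\mathbf X\|=O(1)$, the existence of $\mu$ follows.

Apply (31) to $(\mathbf c\otimes I)^{\sf H}p(\mathbf X)(\mathbf c\otimes I)$ for real polynomials $p$, and then for continuous $p$ by approximation. The factor $\mathsf t(XX^{\sf H})$ is at most $q\int p^2d\mu$. Letting $p$ decrease to the indicator of $I$ gives (6). ∎

## Appendix D: Proof of Proposition 1

*Summability in (2).* For all but finitely many $a$, the features $h_a$ and $h_0'$ use disjoint counts. Their covariance is then that of their conditional means.

Multiply the cross-covariance of the two Gaussian vectors by $t\in[-1,1]$. By phase invariance, the resulting covariance is even in $t$, and it vanishes at $t=0$. Differentiating twice by Gaussian interpolation gives

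$$|{\rm Cov}(h_a,h_0')|\le C\sum_{|b|\le C}|\gamma_{a+b}|^2.\tag{32}$$

This is summable, because $|\gamma_a|\le C\prod_i(1+|a_i|)^{-1}$.

*Part (i).* Let $h$ depend on $Y_0$ only. Then $A_h=\mathbb E[h(|Z_0|^2-1)]$, and Mehler's expansion gives $|{\rm Cov}(h_a,h_0)|\le|\gamma_a|^2{\rm Var}\,h$. By truncation, we may therefore use $h=Y_0$ in (5).

Put $\bar\lambda=\lambda r^{-d}$. Then $A_h=\bar\lambda$ and
$${\rm Cov}(Y_a,Y_0)=\bar\lambda\,\mathbb I(a=0)+\bar\lambda^2|\gamma_a|^2 .$$
The numbers $r^{-d}|\gamma_a|^2$ are the Fourier coefficients of the $r$-periodization of $\prod_i(1-|v_i|)_+$, which equals $t_r$ on $[-1,1]^d$. Hence $S_h=\bar\lambda r^{-d}+\bar\lambda^2t_r$, and (i) follows.

*Part (ii).* Consider one pattern in which the masked signal is replaced by $z\sim\mathcal{CN}(0,I_n)$. Put
$$\Sigma(y)=\mathbb E[zz^{\sf H}\mid y],\qquad c_j=\mathbb E\|\Sigma e_j\|^2 .$$

Let $j/N\to u$ and $j'/N\to v\ne u$. Gaussian integration by parts gives
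$$n\,\mathbb E[\hat h(j-j')\bar\Sigma_{jj'}]\to A_h(u,v).$$
The bound (32) holds uniformly at finite $N$, with the Dirichlet kernel in place of $\gamma$. So
$$n\,\mathbb E|\hat h(j-j')|^2\to S_h(u-v).$$

It follows that $K(u,v)\le\liminf n\,\mathbb E|\Sigma_{jj'}|^2$. Since $\mathbb E\Sigma_{jj}^2\ge1$, Fatou's lemma and the Schur test give
$$1+\kappa\le\limsup\max_jc_j .$$

To bound $c_j$, let $f_a=r^{d/2}F^{\sf H}e_a$. These are unit vectors with $\sum_af_af_a^{\sf H}=r^dI$. The posterior density is proportional to
$$e^{-(1+\lambda)\|z\|^2}\prod_a|f_a^{\sf H}z|^{2y_a}.$$
For $y_a\ge1$, write $\Sigma^a=\Sigma(y-e_a)$ and $\sigma_a=f_a^{\sf H}\Sigma^af_a$. Gaussian integration by parts and the Poisson likelihood give

$$(1+\lambda)\Sigma=I+U,\qquad U=\sum_a\frac{y_a}{\sigma_a}f_af_a^{\sf H}\Sigma^a,\qquad y_a\,\mathbb P(y)=\bar\lambda\,\sigma_a\,\mathbb P(y-e_a).$$

Also $\sigma_a\ge y_a/(1+\lambda)$. To see this, expand the holomorphic polynomial associated with $y-e_a$ in powers of $f_a^{\sf H}z$. The powers are orthogonal, and only exponents $p\ge y_a-1$ occur. Multiplication by $f_a^{\sf H}z$ scales the squared norm of the $p$th term by $(p+1)/(1+\lambda)$.

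These facts imply

$$\mathbb E\|Ue_j\|^2\le r^d(1+\lambda)\sum_a\mathbb E\Big[\frac{y_a}{\sigma_a}|f_a^{\sf H}\Sigma^ae_j|^2\Big]=r^d\lambda(1+\lambda)\,c_j .$$

Since $\mathbb EU_{jj}=\lambda$, we get
$$(1+\lambda)^2c_j\le1+2\lambda+r^d\lambda(1+\lambda)c_j,$$
which proves (ii).

*Part (iii).* Obtain the counts at dose $\lambda'$ by thinning those at dose $\lambda$, with retention probability $p=\lambda'/\lambda$. For a feature $h$ of the thinned counts, $\tilde h=\mathbb E[h\mid Y]$ is a feature at dose $\lambda$, and $A_{\tilde h}=A_h$.

Let $\Phi=\sum_ah_a\,e(a\cdot v/r)$, summed over a finite box, and let $G=\mathbb E[\Phi\mid Z]$. Write $\mu_a$ for the Poisson means at dose $\lambda'$. The covariance of $Z$ is at most $r^dI$. The Gaussian Poincaré inequality, followed by Bessel's inequality for the Poisson scores, gives

$${\rm Var}\,G\le2\lambda'\,\mathbb E\sum_a\mu_a|\partial G/\partial\mu_a|^2\le2\lambda'\,\mathbb E\,{\rm Var}(\Phi\mid Z).$$

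Given $Z$, conditioning on $Y$ multiplies the squared norm of the degree-$k$ Charlier component of $\Phi$ by $p^k$. Hence

$${\rm Var}\,\mathbb E[\Phi\mid Y]\le{\rm Var}\,\Phi-(1-p)\,\mathbb E\,{\rm Var}(\Phi\mid Z)\le\Big(1-\frac{1-p}{1+2\lambda'}\Big){\rm Var}\,\Phi .$$

Divide by the size of the box and let the box grow. The same inequality then holds between $S_{\tilde h}(v)$ and $S_h(v)$, and (iii) follows from (5). ∎
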